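# A Convex Upper Bound on the Likelihood of a Gaussian Mixture That Is Tight on Every Dataset

Claude

*Autonomous unpublished manuscript*

**Abstract.** How far is a fitted mixture of $K$ Gaussians from the global maximum of the likelihood? Mezuman and Weiss gave a convex upper bound that answers this question when the sample is large and comes from a distribution close to such a mixture. On other data their gap can be arbitrarily large.

We show that in fixed dimension no assumption on the data is needed. Each component may have its own weight, mean and covariance, subject only to a variance floor and a bound $\kappa$ on its condition number. For every dataset, every $K$ and every $\epsilon$, we construct a linear program whose value lies between the maximum average log likelihood and that maximum plus $\epsilon$. A deterministic algorithm solves the program and returns a mixture of $K$ Gaussians within $\epsilon$ of the bound. For fixed dimension, $\kappa$ and $\epsilon$, its running time on $N$ points is $NK$ times logarithmic factors. We also show that none of these three parameters can enter the running time polynomially unless P = NP.

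## I. Introduction

Gaussian mixtures are usually fitted with the EM algorithm [1], which can stop at local maxima far worse than the global one [2]. A user therefore needs an upper bound on the best attainable likelihood. Without one, a poor fit could be the fault of either the optimizer or the model.

Mezuman and Weiss [3] proposed such a bound. They restrict the components to a large discrete set and drop the requirement that only $K$ of them be used, which leaves a convex problem (see also [4]). They prove that the bound is asymptotically tight when the data are sampled from a $K$-component mixture over that set. The bound does not depend on $K$, however, so it cannot be tight in general. For two distant points and $K=1$, the relaxation puts a narrow Gaussian on each point, and its gap grows without limit with their distance. Certified algorithms for the nonparametric maximum likelihood estimator [5], [6] also leave the number of components free. Is there a tractable bound that is tight whatever the data are?

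Most guarantees for Gaussian mixtures concern a different question, namely recovering a mixture from samples. They either take time exponential in $K$ [7], [8] or, as in recent polynomial-time work on a common spherical variance [9], estimate the density without maximizing the likelihood. For arbitrary data, Arora and Kannan [10] treat identical spherical components. Blömer, Brauer and Bujna [11] allow unequal spherical variances, but they use hard assignments, assume balanced clusters, and need time exponential in $K$. Coresets [12] shrink the dataset but leave the optimization to be done. Tosh and Dasgupta [13] prove NP-hardness when the dimension is part of the input. To our knowledge, no approximation scheme for the mixture likelihood with free weights and variances was known to run in time polynomial in $K$, even for spherical components in the plane.

We give such a scheme in every fixed dimension, together with a matching convex bound. The error is an additive $\epsilon$ per point, however widely the scales of the components differ, and no extra components are used. For fixed $\epsilon$ and condition number, the cost is that of polylogarithmically many EM iterations.

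The construction uses dynamic programming on shifted quadtrees, a method due to Arora [14] and applied to clustering in [15]. The closest work is the near-linear scheme for $k$-means of Cohen-Addad, Feldmann and Saulpic [16], from which we take the idea of repairing centers that the tree cuts badly. Describing distant sources coarsely is the idea of multipole methods [17]. The deterministic shifts follow Chan [18], and the conversion of a dynamic program into a linear program is standard [19].

The mixture likelihood needs further arguments, because every point receives density from every component and the components may be nested over many scales. We use two properties of Gaussians. First, the far tail of a component can be handed to a wider neighbor at almost no cost. Second, a badly cut component can be repaired by widening it, and the cost is only logarithmic in how bad the cut is.

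## II. Problem Formulation

We are given points $x_1,\dots,x_N$ in $D=[0,\Delta)^d$ and an integer $K\le N$. Here $N\ge2$, and $\Delta\ge2$ is a power of two. Write $\phi(x;\mu,\Sigma)$ for the Gaussian density.

**Definition:** The *scale* $\sigma$ of a covariance $\Sigma$ is the square root of its smallest eigenvalue. The covariance is *admissible* if $\sigma\ge1$ and its condition number is at most $\kappa$.

Some floor on the variance is needed to keep the likelihood finite, and setting it to 1 is a choice of units. Nothing limits the ratio between the scales of different components. When $d=1$ the floor is the only constraint. We want to compute

$$OPT=\max_f LL(f),\qquad LL(f)=\frac1N\sum_i\log f(x_i),$$

where $f$ ranges over mixtures of at most $K$ Gaussians with admissible covariances.

Throughout, $C$ denotes a constant that depends only on $d$ and may change from line to line. We write $\lg$ for $\log_2$. Distances and $|y|$ refer to the maximum norm unless stated otherwise. For admissible $\Sigma$, the norm $\|y\|_\Sigma=(y^T\Sigma^{-1}y)^{1/2}$ satisfies

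$$\frac{|y|}{\sqrt\kappa\,\sigma}\le\|y\|_\Sigma\le\frac{\sqrt d\,|y|}{\sigma}.\tag{1}$$

**Observation 1:** The maximum is attained by a mixture $f$ with means in $D$ and scales at most $\Delta$. Moreover, $OPT\ge-C\lg\Delta$ and $f(x_i)\ge\exp(-CN\lg\Delta)$ for every $i$.

**Proof:** If the parameters of a component leave every compact set, its density tends to zero at all data points. Hence the maximum is attained.

At a maximizer, each component of positive weight maximizes its responsibility-weighted log likelihood, since otherwise an EM step would improve $f$. Its mean is therefore a weighted average of the data. If $\sigma>1$, stationarity under rescaling of $\Sigma$ shows that the weighted average of $\|x_i-\mu\|_\Sigma^2$ equals $d$. By (1), $\sigma\le\Delta$.

The single Gaussian $\phi(\cdot;0,\Delta^2I)$ gives the bound on $OPT$. The last claim follows because every $\log f(x_i)$ is negative. ∎

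**Observation 2:** Let $\Sigma$ be admissible, with scale $\sigma$.

(a) If $\Sigma\preceq\Sigma'\preceq t^2\Sigma$, then $\phi(x;\mu,\Sigma')\ge t^{-d}\phi(x;\mu,\Sigma)$.

(b) Let $0<\eta\le1/10$ and $\sqrt{d\kappa}/P\le\eta/4$. Suppose that $\|y\|_\Sigma\le R$, $\|y_0\|_\Sigma\le R$ and $|y'-y|\le\max(\sigma,|y_0|)/P$. Then

$$\phi(y';0,e^\eta\Sigma)\ge e^{-d\eta}\,e^{\eta R^2/5}\cdot\det(2\pi\Sigma)^{-1/2}e^{-R^2/2}.$$

**Proof:** Part (a) follows from the formula for the density. For (b), equation (1) gives $\|y'\|_\Sigma\le R+(\eta/4)\max(1,R)$. Hence $e^{-\eta}\|y'\|_\Sigma^2\le e^{-\eta/2}R^2+\eta$. Substitute this into the density and use $(1-e^{-\eta/2})/2\ge\eta/5$. ∎

Part (b) says that a slight widening pays for a small relative displacement, and leaves a large surplus in the tail. Unless we specify $y_0$, we use it with $y_0=y$ and $R=\|y\|_\Sigma$.

## III. An Upper Bound

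### A. Discretization

Fix $0<\epsilon\le1/2$ and put $\eta=c\epsilon$, where $c>0$ is sufficiently small in terms of $d$. Define

$$m=\lceil\lg(\kappa/\eta^2)\rceil,\qquad P=2^m,\qquad \Lambda=\lceil\lg(NP\lg\Delta)\rceil,$$

$$H=\lg\Delta+3\Lambda,\qquad M=\lceil\lg(P^2\Lambda^2)\rceil,\qquad\theta=2P\,2^{-M}.$$

Let $p$ be the least odd integer that is at least $PH^2$. Then $m\le\min(\Lambda,M)$ and $1/p\le\theta\le2/(P\Lambda^2)$. The numbers $\eta$ and $P$ satisfy the hypothesis of Observation 2(b).

*Covariances.* Let $\mathcal A$ be an $\eta$-net, in operator norm, of the admissible matrices with scale in $[1,2)$. We can take $|\mathcal A|\le P^C$. Every such matrix lies between $e^{-\eta}A$ and $e^\eta A$ for some $A\in\mathcal A$. For a *shape* $A\in\mathcal A$, an integer *size* $s\ge0$ and $t\in\{1,2,3,4\}$, put

$$\Sigma_t(s,A)=e^{t\eta}4^sA.$$

This matrix is admissible, with scale between $2^s$ and $2^{s+2}$. The index $t$ counts the slight widenings made so far.

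*Weights.* Let $\mathcal W=\{e^{j\eta}\eta/K:j=0,1,\dots\}\cap(0,2]$.

*Trees.* For a shift $\omega\in\{0,\dots,p-1\}$ and an integer $\ell\le H+1$, the *cells of level* $\ell$ are the cubes

$$2^\ell(z+[0,1)^d)-\frac{\omega2^H}{p}(1,\dots,1),\qquad z\in\mathbb Z^d.$$

The cell of level $H+1$ with $z=0$ contains $D$ and is called the *root*. The cells of levels $-m,\dots,H+1$ that contain data points form a tree with at most $CNH$ nodes. Its leaves have level $-m$.

Let $\delta_\ell(\mu)$ be the distance from $\mu$ to the boundary of its cell of level $\ell$. Since $p$ is odd, $\omega2^{H-\ell}$ runs through all residues modulo $p$ when $\ell\le H$. So for a uniformly random shift,

$$\Pr\big[\delta_\ell(\mu)\le\beta2^\ell\big]\le d(2\beta+1/p).\tag{2}$$

### B. The Linear Program

The program passes descriptions of components down the tree. The mean of a component is at first specified only roughly, and may be made more precise along one branch.

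**Definition:** A *token* is a tuple $z=(Q,s,A,w)$ consisting of a cell, a size, a shape and a weight in $\mathcal W$. Its *value* on a cell $u$ is

$$z(u)=w\inf_{x\in u,\ \mu\in Q}\phi(x;\mu,\Sigma_4(s,A)).$$

The token is *allowed* at a node $u$ of level $\ell$ if $|s-\ell|\le3\Lambda$, the level of $Q$ is in $[\ell-M,\ell+4\Lambda]$, and $\operatorname{dist}(u,Q)\le P2^\ell$.

The infimum can be computed from the corners of the two cubes. Put $B=|\mathcal A|P^{6d}$ and $\gamma=\eta/H^2$. Let

$$\mathcal B=\{0\}\cup\{2\exp(-(1+\gamma)^j):0\le j\le J\},$$

where $J$ is the least integer with $(1+\gamma)^J\ge8^H$.

**Definition:** A *state* at a node $u$ consists of:

- a list of at most $B$ tokens allowed at $u$, each marked *live* or *frozen*;
- a *background* $b\in\mathcal B$;
- a nonnegative integer *budget*, at most $K$ and at most $B$ times the number of nodes in the subtree of $u$.

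A *move* from a state at an internal node produces a state at each child, in three steps.

1. Create at most $B$ new live tokens allowed at $u$.
2. For each child $u'$, either *absorb* or *pass* each old and new token. The background of $u'$ is $b$ plus the values $z(u')$ of the absorbed tokens, rounded down to $\mathcal B$. The passed tokens form the list of $u'$. They arrive unchanged and frozen, with one exception: each live token may stay live in one child, and there its cell may be replaced by a subcell.
3. Give the children budgets whose sum, plus the number of tokens just created, is at most the budget of $u$.

A *plan* starts at the root with an empty list, zero background and the largest budget, and makes a move at every internal node. Its *score* is

$$\frac1N\sum_i\log b_i-W,$$

where $b_i$ is the background at the leaf containing $x_i$, and $W$ is the total weight of the tokens created.

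Discard the states that cannot be completed with positive backgrounds at all leaves, and the moves that lead to them. Introduce a variable $V(S)$ for every remaining state of each of the $p$ trees. Our bound is the value of the linear program

$$\begin{aligned}UB=\min\ &U\quad\text{subject to}\\ &U\ge1+\epsilon+V(S)&&\text{for each initial state }S,\\ &V(S)\ge\sum_{S'}V(S')-w&&\text{for each move from }S,\\ &V(S)\ge\frac{N_u}{N}\log b&&\text{for each state }S\text{ at a leaf }u.\end{aligned}\tag{3}$$

In the second constraint, $S'$ runs over the child states produced by the move, and $w$ is the weight that it creates. In the third, $N_u$ is the number of data points in $u$.

**Observation 3:** $UB$ equals $1+\epsilon$ plus the largest score of a plan. With $L=\lg(N\Delta)$, both $UB$ and a best plan can be computed in

$$NK\,L^6\,\big(\lg(NL)\big)^{(\kappa/\epsilon)^C}\tag{4}$$

operations. With auxiliary variables, (3) can be written in this size.

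**Proof:** By induction from the leaves, the least feasible $V(S)$ is the best score obtainable in the subtree from $S$. This proves the first claim and gives the algorithm.

At most $(P\Lambda)^C$ tokens are allowed at a node, and $|\mathcal B|\le CH^3/\eta$. Ignoring budgets, there are therefore at most $H^3(P\Lambda)^{CB}$ pairs of a state and a move at each node.

To divide a budget, add the children one at a time and store the best value for each total. Joining groups of subtrees with $n_1$ and $n_2$ nodes costs at most $CB^2\min(K,n_1)\min(K,n_2)$. The product of the minima counts pairs made of one of the last $K$ nodes of the first group and one of the first $K$ nodes of the second, in depth-first order. Such nodes are at most $2K$ positions apart, and no pair is counted twice. So these products sum to at most $CKNH$ over a tree.

Multiplying by the $p\le CPH^2$ shifts gives $NKH^6(P\Lambda)^{CB}$, which is bounded by (4). ∎

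We count arithmetic operations, exponentials and logarithms at unit cost. The analysis below is unchanged if the logarithms of backgrounds are computed from below to within $\gamma$, so $O(H)$ bits of precision suffice.

### C. Tightness of the Bound

**Theorem 1:** For every dataset, every $K$, every $\kappa\ge1$ and every $0<\epsilon\le1/2$, a deterministic algorithm with running time (4) computes $UB$ and an admissible mixture $\hat f$ of at most $K$ Gaussians such that

$$LL(\hat f)\le OPT\le UB\le LL(\hat f)+\epsilon.$$

The mixture $\hat f$ is constructed in Section IV. Here we prove $OPT\le UB$ by turning an optimal mixture into a plan. We first shorten its tails, then fit it into one of the trees, and finally describe it with tokens.

For the first step we use the unshifted *dyadic cubes* $2^a(z+[0,1)^d)$. Consider a family of components with means $\mu_k$, sizes $s_k$ and shapes $A_k$.

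**Definition:** Among the components of shape $A$ that have mean in a given dyadic cube of side $2^a$ and size at most $a$, the *leader* is the one of largest size, with ties broken by index. Let $a_k$ be the largest integer $a\in[s_k,s_k+\Lambda]$ for which $k$ is a leader of its cube of side $2^a$. Set $a_k=s_k$ if there is none. The *range* of $k$ is

$$X_k=\{x\in D:|x-\mu_k|\le3P2^{a_k}\}.$$

If $s_k<a\le a_k$, then $k$ is also a leader at side $2^a$, because it has fewer competitors there. We write $\phi^t_k(x)=\phi(x;\mu_k,\Sigma_t(s_k,A_k))$, where $t$ is an index and not a power.

**Lemma 1:** There are at most $K$ components, with $\mu_k\in D$, $0\le s_k\le\lg\Delta$ and weights $w'_k$ of total at most $1+\eta$, such that

$$f_2(x)=\sum_kw'_k\,\phi^2_k(x)\,\mathbf 1[x\in X_k]$$

satisfies $LL(f_2)\ge OPT-C\eta$.

**Proof:** Take the mixture $f$ of Observation 1, with weights $w_j$ and covariances $\Sigma_j$. Choose $s_j$ and $A_j$ so that $\Sigma_j\preceq\Sigma_1(s_j,A_j)\preceq e^{2\eta}\Sigma_j$. By Observation 2(a),

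$$f_1=\sum_jw_j\phi^1_j\ge e^{-d\eta}f.$$

Every component keeps its weight. In addition, for each $j$ and each $n=0,\dots,\Lambda$, we give the extra weight $\eta2^{-n-1}w_j$ to the leader of shape $A_j$ in the dyadic cube of side $2^{s_j+n}$ containing $\mu_j$. The resulting weights $w'_k$ sum to at most $1+\eta$.

Fix $x\in D$ and $j$, and let $r=|x-\mu_j|$. If $r<P2^{s_j}$, then $x\in X_j$. The original weight of $j$ then contributes at least $e^{-d\eta}w_j\phi^1_j(x)$ to $f_2(x)$.

Otherwise, choose $a=s_j+n$ with $P2^a\le r<2P2^a$. By (1), the Mahalanobis distance $R$ of $x$ under $\phi^1_j$ satisfies $R^2\ge P^24^n/(16\kappa)$. If $n>\Lambda$, this gives $\phi^1_j(x)\le\exp(-4^\Lambda)$.

If $n\le\Lambda$, let $k$ be the leader that received the extra weight for $(j,n)$. Then $s_j\le s_k\le a\le a_k$ and $|\mu_k-\mu_j|\le2^a\le r/P$. In particular, $x\in X_k$. Parts (b) and (a) of Observation 2 give

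$$\phi^2_k(x)\ge e^{-d\eta}\,2^{-dn}\exp\Big(\frac{\eta P^24^n}{80\kappa}\Big)\phi^1_j(x)\ge e^{-d\eta}\,\frac{2^{n+1}}{\eta}\,\phi^1_j(x).$$

The last step uses $P\ge\kappa/\eta^2$ and the smallness of $\eta$. So the extra weight alone contributes at least $e^{-d\eta}w_j\phi^1_j(x)$.

Summing over $j$ gives $f_2(x)\ge e^{-d\eta}(f_1(x)-\exp(-4^\Lambda))$. By Observation 1 and the choice of $\Lambda$, we have $\exp(-4^\Lambda)\le\eta f_1(x_i)$ at every data point. ∎

**Definition:** Fix a shift. An *atom* is a tuple $(Q,s,A,w,h)$, where $(Q,s,A,w)$ is a token, $Q$ is a cell of level $s-m$ inside the root, and $h$ is an integer with $s\le h\le\min(H+1,s+3\Lambda)$. Its *home* is the cell of level $h$ containing $Q$.

For a point or cell $u$ in the home, let $\lambda(u)$ be the level of the smallest cell containing both $u$ and $Q$. Let $Q[u]$ be the cell of level $\max(s-m,\lambda(u)-M)$ containing $Q$. The *kernel* of the atom is

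$$\psi(x)=\inf_{\mu\in Q[x]}\phi(x;\mu,\Sigma_3(s,A))$$

in the home, and zero elsewhere.

A *local mixture* is a sum $g=\sum_kw_k\psi_k$ over at most $K$ atoms with the following property. For every level $\ell$ and every cell $v$ of that level, at most $B_0=|\mathcal A|P^{4d}$ atoms satisfy $Q\subseteq v$ and $s\le\ell\le h$.

The important point is that $B_0$ does not depend on $N$, $K$ or $\Delta$.

**Lemma 2:** For some shift there is a local mixture $g$ of total weight at most $1+4\eta$ with $LL(g)\ge OPT-C\eta$.

**Proof:** Start from the components of Lemma 1, which do not depend on the shift, and choose the shift uniformly at random.

*Widening.* Put $h_k=a_k+2m$. Then $h_k\le H$ and $h_k-s_k\le3\Lambda$, and $X_k$ has radius $(3/P)2^{h_k}$. Let $v_k$ be the smallest cell of level at least $h_k$ that contains $X_k$, and let $\ell_k$ be its level. Write $\delta_k=\delta_{h_k}(\mu_k)$.

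Call $k$ *close* if $\delta_\ell(\mu_k)<\theta2^\ell$ for some integer $\ell\in[s_k,h_k]$. Call it *cut* if it is not close and $\ell_k>h_k$. Define

$$n_k=\begin{cases}\ell_k-s_k&\text{if }k\text{ is close},\\ \lceil\lg(P2^{\ell_k}/\delta_k)\rceil&\text{if }k\text{ is cut},\\ 0&\text{otherwise}.\end{cases}$$

The new size of $k$ is $s'_k=\min(\ell_k,s_k+n_k)$. We claim that

$$\mathbb E\,n_k\le Cm/P\le C\eta.\tag{5}$$

If $h_k\le\ell<\ell_k$, then $\delta_\ell(\mu_k)\le(3/P)2^{h_k}$. Summing (2) over these levels gives

$$\mathbb E(\ell_k-h_k)\le12d/P+d(H+1)/p\le C/P.$$

It remains to bound the excess of $n_k$ over $\ell_k-h_k$. A component is close with probability at most $C\Lambda\theta$, and then the excess is at most $3\Lambda$. This contributes at most $C/P$.

If $k$ is cut, then $\theta\le\delta_k2^{-h_k}\le3/P$. This ratio lies in $(2^{-j-1},2^{-j}]$ for some $j\ge m-2$ with $2^{-j}\ge\theta$. By (2), each such $j$ has probability at most $3d2^{-j}$, and the excess is then at most $m+j+2$. Summing over $j$ proves (5).

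*Atoms.* Among the components with mean in a cell of level $\ell$ and new size at most $\ell$, call the one of largest new size the *champion* of the cell. Ties are again broken by index. Each cut component $k$ transfers half of $w'_k$ to the champion $c(k)$ of $v_k$, which may be $k$ itself. Note that $s'_k\le s'_{c(k)}\le\ell_k$.

Give component $k$ the size $s'_k$, the shape $A_k$, the cell $Q_k$ of level $s'_k-m$ containing $\mu_k$, and the home level

$$h'_k=\max\big(\{h_k,s'_k\}\cup\{\ell_j:j\text{ is cut and }c(j)=k\}\big).$$

We have $h'_k\le s'_k+3\Lambda$, because for cut $j$ with $c(j)=k$,

$$\ell_j-s'_k\le\ell_j-s'_j\le\max(0,\lg\delta_j-s_j)\le h_j-s_j.$$

Let $\psi_k$ be the resulting kernel. Now merge components with the same $(Q_k,s'_k,A_k)$, adding their weights and keeping the largest home. Then round each weight up to $\mathcal W$. These two operations can only increase the weighted sum of the kernels. The total weight is at most $e^\eta(1+\eta)+\eta\le1+4\eta$. Call the result $g$.

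*The mixture is local.* Fix a cell $v$ of level $\ell$, and count the atoms with $Q\subseteq v$ and $s\le\ell\le h$. After merging, at most $(2m+1)|\mathcal A|P^{3d}$ of them have $s\ge\ell-2m$. Each of the others comes from a component $k$ with $\mu_k\in v$, $s'_k<\ell-2m$ and $h'_k\ge\ell$. There are two possibilities.

- If $h_k\ge\ell$, then $s_k<\ell-2m\le a_k$. So $k$ is a leader of a dyadic cube of side $2^{\ell-2m}$ that meets $v$. There are at most $|\mathcal A|(P^2+1)^d$ such leaders.
- Otherwise $k$ is the champion of a cell containing $v$. Since $s'_k\le\ell$, it is also the unique champion of $v$.

The three counts sum to at most $B_0$.

*The likelihood is preserved.* Fix $k$ and $x\in X_k$, and put $r=|x-\mu_k|$.

Suppose first that $x$ lies in the cell of level $\max(h_k,s'_k)$ containing $\mu_k$. We claim that the side of $Q_k[x]$ is at most $\max(2^{s'_k},r)/P$. This is clear if $Q_k[x]=Q_k$. If not, then $s'_k<\lambda(x)\le h_k$. A close component has $s'_k=\ell_k\ge h_k$, so $k$ is not close. Since $x$ is outside the cell of level $\lambda(x)-1$ containing $\mu_k$,

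$$r\ge\theta2^{\lambda(x)-1}=P2^{\lambda(x)-M}.$$

This proves the claim. Parts (a) and (b) of Observation 2 now give

$$\psi_k(x)\ge e^{-d\eta}2^{-dn_k}\phi^2_k(x).\tag{6}$$

Suppose instead that $x$ lies outside that cell. Then $\ell_k>\max(h_k,s'_k)$, so $k$ is cut, $s'_k=s_k+n_k$ and $r\ge\delta_k$. Let $R$ be the Mahalanobis distance of $x$ under $\phi^2_k$. The definition of $n_k$ and (1) give

$$2^{\ell_k-s'_k}\le\frac{r2^{-s_k}}{P}\le\frac{4\sqrt\kappa R}{P}\le\frac{R}{2\sqrt d}.$$

Both $x$ and $Q_{c(k)}[x]$ lie in $v_k$, which is inside the home of $c(k)$. The size of $c(k)$ is at least $s'_k$, so all Mahalanobis distances in the definition of $\psi_{c(k)}(x)$ are at most $R/2$. Its size is also at most $\ell_k$, and $2^{\ell_k-s_k}\le2^{n_k}R$. Comparing the two densities gives

$$\frac{\psi_{c(k)}(x)}{\phi^2_k(x)}\ge(C\kappa)^{-d/2}\,2^{-dn_k}\,R^{-d}e^{3R^2/8}\ge2^{-Cn_k}.\tag{7}$$

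Here we used that $R^{-d}e^{3R^2/8}\ge1/C$ and $n_k\ge m\ge\max(1,\lg\kappa)$.

In the first case, apply (6) to the part of $w'_k$ that $k$ kept. In the second, apply (7) to the part that it transferred. A factor $1/2$ arises only when $n_k\ge1$. Hence

$$g(x)\ge e^{-d\eta}\sum_k2^{-Cn_k}\,w'_k\phi^2_k(x)\mathbf 1[x\in X_k].$$

Let $q_{ik}$ be the fraction of $f_2(x_i)$ contributed by component $k$. Jensen's inequality gives

$$\log g(x_i)\ge\log f_2(x_i)-d\eta-C\sum_kq_{ik}n_k.$$

The $q_{ik}$ do not depend on the shift. By (5), $\mathbb E\,LL(g)\ge LL(f_2)-C\eta$, and some shift does at least as well as the average. ∎

**Lemma 3:** Some plan has score at least $OPT-1-C\eta$.

**Proof:** Use the shift and the local mixture of Lemma 2, ignoring atoms whose homes contain no data. For each atom $(Q,s,A,w,h)$, create the token $(Q[u],s,A,w)$ at its home $u$. Whenever this token is present at a node, pass it to a child $u'$ of level $\ell'$ if

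$$P2^{\ell'}>\max\big(2^s,\operatorname{dist}(u',Q)\big),\tag{8}$$

and absorb it otherwise. Condition (8) holds at the home and fails at every leaf. So the token is absorbed exactly once on the way to each leaf below its home.

Every child $u'$ of a node $u$ holding the token has level at least $s-m$. It therefore either contains $Q$ or is disjoint from $Q$. In the first case, a passed token stays live and its cell becomes $Q[u']\subseteq Q[u]$. In the second case $Q[u']=Q[u]$, and a passed token is frozen. Thus the token has cell $Q[u]$ at every node $u$ where it is present. Give each non-root node a budget equal to the number of tokens created in its subtree.

*The states are valid.* At a node of level $\ell$ holding the token, we have $s-m<\ell\le h\le s+3\Lambda$. The level of $Q[u]$ is between $\ell-M$ and $h$. Together with (8), this shows that the token is allowed.

To count the tokens at $u$, assign each atom to the cell of level $\max(s,\ell)$ containing its $Q$. There are at most $m$ possible levels. By (8), there are at most $(2P+3)^d$ possible cells at each level. Each cell is assigned at most $B_0$ atoms. The total is at most $m(2P+3)^dB_0\le B$.

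*Absorption loses little.* Suppose that the token $z$ at $u$ is absorbed into $u'$, and let $x\in u'$. Then $Q[x]=Q[u]$. Indeed, if $u'$ is disjoint from $Q$, then $\lambda(x)=\lambda(u)$. If $u'$ contains $Q$, the failure of (8) forces $u'=Q$, and both cells equal $Q$.

Apply Observation 2(b) with $\Sigma=\Sigma_3(s,A)$ and $R=\sup_{\mu\in Q[u]}\|x-\mu\|_\Sigma$. Take $y=x-\mu$, $y'=x'-\mu$ and $y_0=x-\mu_0$, where $\mu\in Q[u]$, $x'\in u'$ and $\mu_0\in Q$. The failure of (8) gives the required bound on $|y'-y|$. We obtain $z(u')\ge e^{-d\eta}w\psi(x)$.

So without rounding, the background at the leaf of $x_i$ would be some $G_i\ge e^{-d\eta}g(x_i)$.

*Rounding loses little.* Every unrounded background $G$ is at most $(1+4\eta)/\sqrt{2\pi}<2/e$. All cells involved lie in the root and all weights are at least $\eta/K$. Hence a nonzero $G$ satisfies $(G/2)^2\ge\exp(-8^H)$.

For $\exp(-8^H)\le b/2\le1/e$, rounding replaces $b/2$ by at least $(b/2)^{1+\gamma}$. Also, $y^\alpha+y'\ge(y+y')^\alpha$ whenever $\alpha\ge1$, $y,y'\ge0$ and $y+y'\le1/e$, because $t^\alpha$ has derivative at most 1 on $[0,1/e]$. By induction, the rounded background after $j\le2H$ steps satisfies $b/2\ge(G/2)^{(1+\gamma)^j}$.

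The tree has depth at most $2H$, so

$$\log(b_i/2)\ge(1+3\eta/H)\log(G_i/2).$$

The average of $\log G_i$ is at least $OPT-C\eta$, and $OPT\ge-CH$. Hence the average of $\log b_i$ is at least $OPT-C\eta$. Subtracting $W\le1+4\eta$ proves the lemma. ∎

Choose $c$ so that the error $C\eta$ in Lemma 3 is at most $\epsilon$. Observation 3 then gives $OPT\le UB$.

## IV. Obtaining a Matching Lower Bound

Every plan can be turned back into a mixture without loss.

**Observation 4:** A plan with finite score yields an admissible mixture $\hat f$ of at most $K$ Gaussians whose log likelihood $LL(\hat f)$ is at least the score plus 1.

**Proof:** At most $K$ tokens are created. The live copies of a created token $k$ lie on a single path of the tree, and their cells are nested. Choose $\mu_k$ in the last of these cells. Each frozen copy inherited its cell from a live one, so the cell of every copy contains $\mu_k$. Put

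$$F(x)=\sum_kw_k\,\phi(x;\mu_k,\Sigma_4(s_k,A_k)),\qquad\hat f=F/W.$$

On the path to the leaf of $x_i$, each created token is absorbed at most once. The absorbed value is at most its term in $F(x_i)$, and backgrounds are rounded down. Therefore $b_i\le F(x_i)$. Since $\log W\le W-1$,

$$LL(\hat f)\ge\frac1N\sum_i\log b_i-W+1.\qquad∎$$

Applying this to a best plan gives $LL(\hat f)\ge UB-\epsilon$, and completes the proof of Theorem 1.

The theorem has several consequences.

- For an admissible mixture $f$ found by any method, $UB-LL(f)$ is its true suboptimality to within $\epsilon$. Any feasible point of (3) certifies an upper bound.
- The running time (4) is at most $\exp((\kappa/\epsilon)^C)\,N^{1.01}KL^7$. So the degree of the polynomial does not depend on $\epsilon$, $\kappa$ or $d$.
- The root variables with smaller budgets give the same guarantee for every number of components up to $K$. One run therefore optimizes, to within $\epsilon$ per point, any criterion that subtracts a function of the number of components from the log likelihood, such as AIC or BIC.

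## V. Limits on Any Bound

The running time is polynomial in $N$ and $K$, but not in $1/\epsilon$, $\kappa$ or $d$. Each of these three exceptions is necessary, even when the other two parameters are fixed.

**Theorem 2:** The following problems are NP-hard, even when $\Delta$, $\kappa$ and $d$ are bounded by a polynomial in $N$.

(a) Approximating $OPT$ to within $1/N$, for $d=2$ and $\kappa=1$.

(b) Approximating $OPT$ to within $c_0\log\kappa$, for $d=2$ and $\kappa\ge N$, where $c_0>0$ is an absolute constant.

(c) Approximating $OPT$ to within any constant, for $\kappa=1$.

Distances in this section are Euclidean.

**Proof of (a):** Vertex cover is NP-hard for planar graphs of maximum degree three [20]. These graphs have polynomial-size drawings in which the edges are internally disjoint paths along the grid $4\mathbb Z^2$ [21]. Subdivide each edge at every grid point. If needed, subdivide it once more in the middle of a grid step, so that it gets an even number of new vertices. This raises the minimum cover size by half the number of new vertices.

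We obtain a graph with $n$ vertices $a_v\in2\mathbb Z^2$, $O(n)$ edges, and a target cover size $k\le n$. The midpoint of an edge $e$ is at distance $r_e\in\{1,2\}$ from its endpoints. Its squared distance from every other vertex is at least $r_e^2+4$. We may assume that $n$ is large.

*The instance.* Let $T=n^{10}$ and $K=2n-k$. For each vertex, take the two *heavy* points $T^4a_v\pm(T,0)$, each repeated $T^8$ times. For each edge, take one *light* point at $T^4$ times its midpoint.

For a mixture $f=\sum_{j\le K}w_j\phi_j$, put $u_j=2nw_j$ and $y_j=u_j\phi_j$. Define

$$\Psi=\sum_{x\text{ heavy}}\log\sum_jy_j(x)-\sum_ju_j,\qquad Z=-\sum_{x\text{ light}}\log f(x)\ge0,$$

where the first sum is over the $2n$ distinct heavy points. Up to a known constant, $N\cdot LL(f)=T^8\Psi-Z$. Set

$$\nu=\frac1{2\pi e},\qquad\nu'=\frac2{\pi e^2T^2},\qquad b=\frac{\nu'^2}{\nu},\qquad\Gamma=\log\frac\nu b,$$

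$$\Psi^*=2n\log b+K\Gamma=(2n-2k)\log\nu+2k\log\nu',\qquad Z_0=T^6\sum_er_e^2.$$

*If a cover of size $k$ exists.* For each vertex of the cover, use one component with mean $T^4a_v$, $\sigma^2=T^2/2$ and $u=2$. On each remaining heavy point, center a component with $\sigma=u=1$. Then $\Psi\ge\Psi^*$ and $Z\le Z_0+O(n\log T)$. So

$$T^8\Psi-Z\ge T^8\Psi^*-Z_0-T^6.$$

*If no such cover exists.* We show that every mixture has $T^8\Psi-Z\le T^8\Psi^*-Z_0-2T^6$. This is clear if $\Psi<\Psi^*-1/T$, so assume otherwise. We use

$$\log\sum_jy_j(x)\le\log b+\sum_j\log\big(1+y_j(x)/b\big).\tag{9}$$

Summing over the heavy points gives $\Psi\le2n\log b+\sum_j\Gamma_j$, where $\Gamma_j=\sum_x\log(1+y_j(x)/b)-u_j$.

Consider one component, with parameters $u,\mu,\sigma$. Let $T^4a_v$ be the site nearest to $\mu$, and let $x',x''$ be its heavy points, with $x'$ the nearer to $\mu$. A spherical Gaussian in the plane has density at most $\rho^{-2}$ at distance $\rho$ from its mean. So the other heavy points contribute $O(n^2T^{-4})$ to $\Gamma_j$. Up to a factor $1+O(1/T)$, we therefore have

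$$e^{\Gamma_j-\Gamma}=e^{-u}\Big(\frac b\nu+\frac{y_j(x')+y_j(x'')}{\nu}+\frac{y_j(x')y_j(x'')}{\nu'^2}\Big).$$

If $\sigma\le\sqrt T$, then $y_j(x'')\le ue^{-T/2}$. If $\sigma>\sqrt T$, then $y_j\le u/T$ everywhere. With $t=T^2/(2\sigma^2)$, it follows that

$$e^{\Gamma_j-\Gamma}=O(1/T)+\begin{cases}ue^{1-u}\cdot\sigma^{-2}\cdot e^{-\|\mu-x'\|^2/(2\sigma^2)}&\text{if }\sigma\le\sqrt T,\\ \big(\tfrac u2e^{1-u/2}\big)^2\cdot(te^{1-t})^2\cdot e^{-\|\mu-T^4a_v\|^2/\sigma^2}&\text{if }\sigma>\sqrt T.\end{cases}\tag{10}$$

In each case all three factors are at most 1. Since $\Psi\ge\Psi^*-1/T$, every factor of every component must be $1-O(n/T)$, and the total slack in (9) must be $O(n/T)$. So each component is of one of two kinds.

- A *narrow* component has $\sigma\le2$ and mean within 1 of $x'$. We say that it claims $x'$.
- A *wide* component has $2\sigma^2=(1+O(\sqrt{n/T}))T^2$ and mean within $T$ of its site. We say that it claims $x'$ and $x''$.

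We have $y_j/b=\Omega(T^2)$ at the points that $j$ claims, and $y_j\le e^{-\Omega(T^2)}$ at the other heavy points. A point claimed twice, or not at all, would give slack at least $\log2$ in (9). Hence each heavy point is claimed exactly once, and exactly $k$ components are wide.

The products in (10) equal $e^{-u}y_j(x')/\nu$ and $e^{-u}y_j(x')y_j(x'')/\nu'^2$. As they are at most 1, we get $\Psi\le\Psi^*+e^{-T}$.

Some edge has no wide component at either endpoint. Bounding $f$ at each light point by its largest component density gives

$$Z\ge\big(1-O(\sqrt{n/T})\big)(Z_0+4T^6)\ge Z_0+3T^6.$$

This proves the claim. The values of $OPT$ in the two cases differ by at least $T^6/N>2/N$. ∎

**Proof of (b):** We use a gap version of the reduction from vertex cover to covering points by lines [22]. There is a constant $\alpha>0$ for which the following is NP-hard [23]: given a graph with $E$ edges and $k\le E$, decide whether some $k$ vertices cover all edges, or every $k$ vertices miss at least $\alpha E$ edges.

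Replace each vertex by $q=\lceil8/\alpha\rceil$ copies, and each edge by a complete bipartite graph. The new graph has $N=q^2E$ edges. Put $K=qk$, so that $K\le\alpha N/8$.

In the first case, $K$ vertices cover the new graph. In the second, any $K$ vertices miss at least $\alpha N$ edges. To see this, note that taking a fraction $y_v$ of the copies of each $v$ misses $q^2\sum_{uv}(1-y_u)(1-y_v)$ edges. This function is concave when mass is moved between two coordinates. So its minimum subject to $\sum_vy_v=k$ is attained at an integral point.

*The instance.* Give the vertices distinct positive integer labels $t_v$, and map the edge $uv$ to the point $(t_u+t_v,t_ut_v)$. Edges at a common vertex map to collinear points. For three edges with no common vertex, the collinearity determinant is a nonzero polynomial of degree at most three in the labels. This is immediate for a triangle, and every other such triple specializes to a triangle by identifying vertices.

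Choose the labels one at a time, keeping all these polynomials nonzero. Labels of size $O(N^3)$ suffice. Let $W=N^{O(1)}$ exceed all the coordinates. Scale the points by $T=(60NW)^{\lceil4/\alpha\rceil}$, and set $\kappa=(TW)^2$.

*The first case.* For each vertex of the cover, center a Gaussian at a data point on its line. Give it weight $1/K$ and standard deviations $TW$ along the line and 1 across it. This shows that

$$OPT\ge-\log T-\log(2\pi eKW).$$

*The second case.* Let $\phi$ be any admissible Gaussian. The set $\{\phi\ge3/T^2\}$ is convex and has area at most $T^2/3$. A nondegenerate triangle in $T\mathbb Z^2$ has area at least $T^2/2$. So the data points in this set are collinear, which means that they number at most two or share a vertex.

The convex set $\{\phi\ge1/T\}$ contains at most one data point, because the integral of $\phi$ along any line is at most $(2\pi)^{-1/2}$.

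A mixture is bounded by its largest component density. It is thus below $1/T$ at all but $K$ data points, and below $3/T^2$ at $\alpha N-2K$ points or more. Hence

$$OPT\le-(1+\alpha/2)\log T+\log3.$$

The gap between the two cases is at least $(\alpha/4)\log T\ge(\alpha/16)\log\kappa$. ∎

**Proof of (c):** This reduction from $k$-means follows the approach of [13]. It is NP-hard to approximate the optimal $K$-means cost $Z$ of $N>K$ distinct $0/1$ vectors to within some constant factor larger than 1 [24]. Note that $Z\ge1/2$.

Scale the vectors by $N^2$, and append zero coordinates until the diameter of the data is at most $\sqrt d$. The stationarity condition in Observation 1 then forces every optimal component to have $\sigma=1$. A mixture is at most its largest component density, and with equal weights it is at least $1/K$ times that density. Therefore

$$N^3Z/2\le-OPT-\tfrac d2\log2\pi\le N^3Z/2+\log K.$$

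A constant additive approximation of $OPT$ thus determines $Z$ to within a factor $1+o(1)$. ∎

Part (b) is sharp up to the constant. By Observation 2(a), running our algorithm with spherical components approximates $OPT$ to within $\epsilon+\frac d2\log\kappa$, in time independent of $\kappa$. Also, $\kappa$ is polynomial in the size of the instance in (b). So under the exponential time hypothesis, a factor $\exp(\kappa^{\Omega(1)})$ in the running time cannot be avoided.

## VI. Discussion

Mezuman and Weiss sought an analogue, for mixture likelihoods, of the linear programming bounds used for MAP inference in graphical models. Theorem 1 provides one. In fixed dimension and with bounded condition numbers, maximum likelihood for any number of Gaussians reduces, up to an error $\epsilon$, to a few discrete optimization problems on trees. The linear program for these problems is exact. The resulting bound needs no generative model, no separation and no lower bound on the weights.

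The result concerns computational complexity. The exponent $(\kappa/\epsilon)^C$ makes the program far too large to use as written, and we have run no experiments. The bound is also tight only relative to the full admissible class. It remains valid for a discrete set of admissible Gaussians such as the one in [3], but then its gap includes whatever that set loses by discretization.

Two questions remain. Theorem 2(a) uses the plane, so on the line the running time might be polynomial in $1/\epsilon$. It would also be useful to know whether generating the constraints of (3) on demand, starting from an EM solution, gives small certificates on real data.
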